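# Repairing Structural Graph Clustering: The Cost of One Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural graph clustering (SCAN) builds its clusters from the ϵ-neighborhoods of vertices. An inserted edge can push vertices out of an ϵ-neighborhood. Li et al. showed that a few further insertions repair this side effect for one target vertex. We ask how many insertions repair it for all vertices. For every fixed ϵ ∈ (0,1) and η > 0, we construct graphs with n vertices and O(n) edges in which every missing edge, once inserted, forces at least (ϵ³/(1+ϵ⁴) − η)n² insertions. For graphs with o(n²) edges, the constant is optimal within a factor of 3/2. In contrast, O(n) insertions suffice if the maximum degree is bounded. They also suffice if a constant number of vertices, none adjacent to the new edge, have no similar neighbor. Both linear bounds are tight in the worst case, the first for a large enough degree bound. Finally, for every fixed rational ϵ ∈ (0,1) and every δ > 0, the minimum number of insertions is NP-hard to approximate within n^{2−δ}.**

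***Index Terms*—Structural graph clustering, Side effect, Edge insertion, Expander, Inapproximability**

## I. Introduction

Clusters are often computed on graphs whose users can create edges. A new edge affects the clustering beyond its own endpoints. This paper studies whether its harmful effects can be contained by creating more edges.

### A. Structural Graph Clustering

SCAN [2] calls an edge *similar* if the neighborhoods of its endpoints have cosine similarity at least $\epsilon$. The **ϵ-neighborhood** of a vertex consists of the vertex and the other ends of its similar edges. Vertices with a large ϵ-neighborhood are cores, and clusters grow from cores along similar edges.

### B. Motivations

Li et al. [1] manipulate SCAN by inserting edges that enlarge the ϵ-neighborhood of a target $t$. They identify a **side effect**: a new edge at $t$ raises its degree, so old edges at $t$ may stop being similar. They also note that repairs could cascade. They prevent this by connecting each affected neighbor $u$ to the new neighbor of $t$, which leaves the degree of $t$ unchanged [1, Lemma 7].

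That repair protects only the target. It raises the degree of $u$, so other edges at $u$ may fail in turn. An attacker with several targets must consider these edges, and so must an operator who wants to add a link without breaking any cluster. This leads to our question.

> *After one edge is inserted, how many insertions are needed so that no vertex loses a member of its ϵ-neighborhood?*

One might expect the cascade to die out near the new edge, or at worst to cost as much as the graph itself. Both expectations are false.

### C. Contributions

Fix $\epsilon\in(0,1)$ and define
$$\alpha(\epsilon)=\frac{\epsilon^3}{1+\epsilon^4},\qquad \beta(\epsilon)=\frac{\epsilon^3(1-\epsilon/2)}{(1-\epsilon+\epsilon^2)^2}.$$
The ratio $\beta/\alpha$ is below $3/2$, and it tends to $1$ as $\epsilon\to0$ or $\epsilon\to1$. For $\epsilon=0.6$, the default in [1], $\alpha\approx0.19$ and $\beta\approx0.26$. Below, $\eta$ and $\delta$ are arbitrary positive constants.

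**Theoretical Results** (Section III).

- *Quadratic cascades.* In some graphs with $O(n)$ edges, every missing edge costs at least $(\alpha(\epsilon)-\eta)n^2$ insertions (Theorem 1).
- *Cascades with bounded degree.* In some graphs of bounded degree, every repair of one edge touches at least $(1-\eta)n$ vertices (Theorem 2).
- *Inapproximability.* For rational $\epsilon$, it is NP-hard to distinguish cost at most $n^\delta$ from cost at least $n^{2-\delta}$ (Theorem 3). Thus inserting all missing edges achieves nearly the best approximation ratio, unless P = NP.

**Algorithmic Results** (Section IV).

- *Sparse graphs.* In graphs with $o(n^2)$ edges, $(\beta(\epsilon)+o(1))n^2$ insertions suffice (Theorem 4).
- *Free vertices.* Suppose $r=\lceil 1/(1-\epsilon^2)\rceil$ vertices have no similar edge and lie outside the neighborhoods of the new edge's endpoints. Then $rn$ insertions suffice (Theorem 5).
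- *Bounded degree.* With bounded degree, $O(n)$ insertions suffice. No pair of vertices loses any similarity, so one repair serves every $\epsilon$ (Theorem 6).

### D. Related Work

**Manipulation and Side Effects.** The closest work is [1], which introduces the side effect and repairs it at the target. Dey and Medya [4] study the complexity of lowering similarities by deleting edges. Hung et al. [5] insert edges to benefit a target while limiting the harm to other vertices' local clustering coefficients, and prove inapproximability for their problem. Mpanti et al. [6] count the further edges needed to keep a graph $P_4$-sparse after one insertion. We know of no earlier bounds on the cost of restoring all ϵ-neighborhoods.

**Techniques.** Our quadratic bound applies an expander inequality to neighborhood vectors, as in the proof that expanders embed poorly in Euclidean space [7]. Theorem 2 uses the butterfly network [8]. The covering gadget in Theorem 3 follows the layout of the reduction in [1]. The unions of neighborhoods in Theorem 6 resemble the OR construction of locality-sensitive hashing [9]. They were suggested by the fact that merging overlapping sets improves their isoperimetric ratio in an infinite transitive graph [10].

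## II. Preliminary

### A. Structural Graph Clustering

Let $G(V,E)$ be a simple undirected graph with $n$ vertices. We use the notation of [1]. The neighborhood $N_G[u]$ contains $u$ and its neighbors. The **degree** is $d_G[u]=|N_G[u]|$, and $d_G[u,v]=|N_G[u]\cap N_G[v]|$. The term *$D$-regular* keeps its usual meaning of $D$ neighbors per vertex. A vertex is *universal* if its neighborhood is $V$.

**Definition 1** (Similarity). Let $\sigma_G(u,v)=d_G[u,v]/\sqrt{d_G[u]\,d_G[v]}$. An edge $(u,v)$ is *similar* if $\sigma_G(u,v)\ge\epsilon$. The ϵ-neighborhood of $u$ is $N^\epsilon_G[u]=\{v\in N_G[u]:\sigma_G(u,v)\ge\epsilon\}$.

The next fact is a standard pruning rule for SCAN [3].

**Lemma 1.** *If $\sigma_G(u,v)\ge\epsilon$, then $d_G[v]\ge d_G[u,v]\ge\epsilon^2d_G[u]$.*

*Proof.* We have $d_G[u,v]^2\ge\epsilon^2d_G[u]\,d_G[v]\ge\epsilon^2d_G[u]\,d_G[u,v]$. □

### B. Problem Formulation

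**Definition 2** (Safe Supergraph). A graph $G'(V,E')$ with $E'\supseteq E$ is *safe* if $N^\epsilon_G[u]\subseteq N^\epsilon_{G'}[u]$ for all $u\in V$. The edges of $E'\setminus E$ are *new*. We write $x_u$ for the number of new edges at $u$, and call $u$ *touched* if $x_u\ge1$.

In a safe supergraph, cores remain cores and no cluster splits. The **global repair** (GR) problem is as follows.

- **Input**: graph $G$ and a missing edge $e$;
- **Output**: a safe supergraph that contains $e$ and has the fewest new edges.

We denote the optimum by $\mathrm{cost}(G,e)$. The complete graph is safe, so $1\le\mathrm{cost}(G,e)<n^2/2$.

**Example 1.** Let $G$ be the cycle $v_1,\dots,v_{12}$ and let $\epsilon=0.6$. Every edge has similarity $2/3$. Inserting $(v_1,v_7)$ lowers $\sigma(v_1,v_2)$ to $2/\sqrt{12}<0.6$. The repair of [1] inserts $(v_2,v_7)$, which raises it to $3/4$. But $\sigma(v_2,v_3)$ now falls to $2/\sqrt{12}$.

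**Remark.** Safety allows ϵ-neighborhoods to grow. It does not allow a lost member to be replaced by another vertex. Our lower bounds do not address the variant in which only sizes must be preserved.

## III. Theoretical Results

Section III-A shows how a cascade spreads. Sections III-B and III-C prove the lower bounds, and Section III-D proves hardness.

### A. Critical Edges

Let $\kappa=\epsilon^2/4$. A pair of positive integers $(c,d)$ is **critical** if $\epsilon d\le c\le\epsilon d+\kappa$. There are critical pairs with $d$ arbitrarily large. For rational $\epsilon$ we can take $c=\epsilon d$, and for irrational $\epsilon$ the multiples of $\epsilon$ are dense modulo $1$.

Given such a pair, an edge $(u,v)$ is **critical** if $d_G[u]=d_G[v]=d$ and $d_G[u,v]=c$. Critical edges are similar. The next lemma shows that their demand for common neighbors grows linearly, however many edges are inserted.

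**Lemma 2.** *If $(u,v)$ is critical and $G'$ is safe, then $d_{G'}[u,v]-c\ge\kappa x_u$.*

*Proof.* Assume $x=x_u\ge1$ and let $r=\sqrt{1+x/d}$. Since $d_{G'}[v]\ge d$, we have $d_{G'}[u,v]\ge\epsilon dr$. Lemma 1 also gives $d_{G'}[u,v]\ge\epsilon^2dr^2$.

1) If $r\le1/\epsilon$, then $\epsilon dr-\epsilon d=\epsilon x/(r+1)\ge\epsilon^2x/2$.
2) If $r\ge1/\epsilon$, then $\epsilon^2dr^2-\epsilon d-\epsilon^2x/2=\frac d2(\epsilon^2r^2-2\epsilon+\epsilon^2)\ge\frac d2(1-\epsilon)^2\ge0$.

In both cases, $d_{G'}[u,v]-c\ge2\kappa x-\kappa\ge\kappa x$. □

A $D$-regular graph $H$ on $N$ vertices is a **λ-expander**, for $\lambda\ge0$, if its second largest adjacency eigenvalue is at most $\lambda D$. Every real function $f$ on its vertices then satisfies
$$\sum_{(u,v)\in H}f(u)f(v)\le\lambda D\sum_u f(u)^2+\frac DN\Big(\sum_u f(u)\Big)^2. \tag{1}$$
Here and below, a sum over edges counts both orientations.

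**Lemma 3.** *Let $(c,d)$ be critical. Let $V$ be partitioned into $U,K,Y$, and put $N=|U|$ and $M=1+\epsilon^{-8}|Y|$. Let $H$ be a $D$-regular λ-expander on $U$ with $\lambda+3/D\le\epsilon^2/8$. Let $H_0\subseteq H$ give every vertex of $U$ at least $D-1$ neighbors. Suppose that*

*(a) every edge of $H_0$ is a critical edge of $G$;*

*(b) for $u\in U$, each $w\notin N_G[u]$ is adjacent in $G$ to at most one $H_0$-neighbor of $u$;*

*(c) the vertices of $K$ are universal in $G$, and each vertex of $Y$ reaches $U$ by a path of at most two similar edges;*

*(d) $N>512\,d^2M/\epsilon^6$.*

*If a safe $G'$ touches a vertex of $U$, then $X=\sum_{u\in U}x_u\ge\epsilon^4N^2/(64M)$.*

*Proof.* We show that some degrees must be large, and then that large degrees cannot be rare.

*Some degrees are large.* Let $z_w$ be the number of new neighbors of $w$ in $U$, so that $\sum_w z_w=X>0$. Count the triples $(u,v,w)$ in which $(u,v)\in H_0$ and $w$ is a common neighbor of $u,v$ in $G'$ but not in $G$. By Lemma 2, there are at least $\kappa(D-1)X$ triples.

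By (b), at most $2X$ triples have exactly one of $(u,w)$ and $(v,w)$ new. For fixed $w$, at most $\lambda Dz_w+Dz_w^2/N$ triples have both new, by (1) applied to the indicator of the new neighbors of $w$ in $U$. Hence
$$\sum_w z_w^2\ge(\kappa-3/D-\lambda)NX\ge\epsilon^2NX/8. \tag{2}$$
Since $\sum_w z_w^2\le X^2$, this also gives $X\ge\epsilon^2N/8$.

*Large degrees are not rare.* Put $\varphi_u=d_{G'}[u]$, $\Phi=\sum_{u\in U}\varphi_u=dN+X$, and $Q=\sum_{u\in U}\varphi_u^2$. We have $z_w\le\varphi_w$ on $U$ and $z_w=0$ on $K$. For $w\in Y$, condition (c) and Lemma 1 give $z_w^2\le\epsilon^{-8}Q$. Thus $\sum_w z_w^2\le MQ$.

Lemma 1 and (1) also give
$$\epsilon^2(D-1)Q\le\sum_{(u,v)\in H_0}\varphi_u\varphi_v\le\lambda DQ+D\Phi^2/N,$$
so $\Phi^2\ge\epsilon^2NQ/2$. Combining these bounds with (2),
$$(dN+X)^2\ge\frac{\epsilon^4N^2X}{16M}. \tag{3}$$
If $X\le dN$, then (3) and $X\ge\epsilon^2N/8$ contradict (d). So the left side of (3) is at most $4X^2$, and the claim follows. □

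### B. Quadratic Cascades

**Theorem 1.** *For all $\epsilon\in(0,1)$ and $\eta>0$ there is a constant $d$ with the following property. For infinitely many $n$, some graph $G$ with $n$ vertices and at most $dn$ edges has $\mathrm{cost}(G,e)\ge(\alpha(\epsilon)-\eta)n^2$ for every missing edge $e$.*

*Proof. Construction.* Take a critical pair $(c,d)$ with $d$ large. Put $D=d-c+1\ge(1-\epsilon)d$ and $\lambda=2/\sqrt D$.

For all large even $N$, there is a $D$-regular graph $H$ on $N$ vertices with girth at least $5$ whose eigenvalues, except the largest, are at most $\lambda D$ in absolute value. Indeed, a random $D$-regular graph satisfies the eigenvalue bound with probability tending to $1$ [11]. It satisfies the girth bound with probability bounded away from $0$ [12].

Let $U$ be the vertex set of $H$. Form $G$ by adding a set $K$ of $c-2$ universal vertices. Then $G$ has at most $dn$ edges, every edge of $H$ is critical, and every missing edge lies inside $U$.

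Let $G'\ne G$ be safe, with $m'$ edges and degrees $\varphi_u$. Lemma 3 applies with $Y=\emptyset$ and $H_0=H$, so $\sum_{u\in U}\varphi_u\ge\epsilon^4N^2/64$. It remains to improve the constant.

*Most degrees are comparable.* Let $j=\lfloor\lambda N\rfloor+1$. Sort $U$ by $\varphi$, and let $R$ be what remains after removing the first $j$ and the last $j$ vertices. By the expander mixing lemma [13], at least $Dj^2/N-\lambda Dj>0$ edges of $H$ join the two removed sets. These edges are similar in $G'$, so Lemma 1 gives
$$\min_R\varphi\ge\epsilon^2\max_R\varphi. \tag{4}$$
Moreover, $\epsilon^4N^2/64\le jn+N\max_R\varphi$. For small $\lambda$ and large $N$, it follows that $\min_R\varphi\ge\epsilon^6N/128$.

*Counting edges.* For $w\in V$, let $g_w(v)=\varphi_v^{-1/2}$ if $v\in R\cap N_{G'}[w]$, and let $g_w(v)=0$ otherwise. For $u,v\in R$ we have $\sum_w g_w(u)g_w(v)=\sigma_{G'}(u,v)$. In particular, $\sum_w\sum_v g_w(v)^2=|R|$.

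At least $D(N-4j)$ oriented edges of $H$ lie inside $R$. Summing (1) over all $g_w$ therefore gives
$$\sum_w\Big(\sum_v g_w(v)\Big)^2\ge\epsilon N(N-4j)-\lambda N^2. \tag{5}$$
Each of the $2j+c-2$ vertices $w\notin R$ contributes at most $128N/\epsilon^6$ to the left side. By Cauchy–Schwarz and (4), the other vertices contribute at most
$$\sum_{w\in R}\ \sum_{v\in R\cap N_{G'}[w]}\frac{\varphi_w}{\varphi_v}\le N+(\epsilon^2+\epsilon^{-2})\,m'.$$
Hence $(\epsilon^2+\epsilon^{-2})m'\ge(\epsilon-O_\epsilon(\lambda))N^2-O_{\epsilon,d}(N)$. Since $\epsilon/(\epsilon^2+\epsilon^{-2})=\alpha(\epsilon)$ and $|E|\le dn$, the theorem follows by taking first $d$ and then $N$ large. □

### C. Cascades with Bounded Degree

The graphs of Theorem 1 have a few universal vertices. A cascade can reach almost the whole graph even without vertices of high degree.

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $\eta>0$ there is a constant $\Delta$ with the following property. For infinitely many $n$, there are an $n$-vertex graph of maximum degree at most $\Delta$ and a missing edge $e$ such that every safe supergraph containing $e$ touches at least $(1-\eta)n$ vertices. The same number must be touched after any number of isolated vertices is added.*

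*Proof. Parameters.* Fix an even $q\ge4$ with $q\epsilon<q-1$, and a critical pair $(c,d)$ with $d$ large. As $q-1$ is odd, some integer $s\in[\sqrt d,\sqrt d+q)$ satisfies $2s\equiv c\pmod{q-1}$. Put
$$h=\frac{c-2s}{q-1},\qquad p=d-(4s-1)-qh.$$
Both are nonnegative integers when $d$ is large. Let $\ell>q$ be arbitrary.

*Construction.* The wrapped butterfly has nodes $(i;a_1,\dots,a_{q-1})$, with $i\in\mathbb Z_\ell$ and $a_j\in\{1,\dots,s\}$. Each *word* $(i;a_1,\dots,a_q)$ is a link from the node $(i;a_1,\dots,a_{q-1})$ to its *head* $(i+1;a_2,\dots,a_q)$. We call $i$ the *layer* of the word. As an undirected graph, the butterfly is simple, triangle-free, and $2s$-regular.

The graph $G$ has two kinds of vertices.

- *Words.* Two words are adjacent if they share a node of the butterfly.
- *Helpers.* For each layer $i$ and letter $a$, there are a set $P(i,a)$ of $h$ helpers and a set $P'(i,a)$ of $p$ helpers. The word $(i;a_1,\dots,a_q)$ is adjacent to all of $P(i+j,a_j)$ for $1\le j\le q$, and to all of $P'(i,a_q)$.

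The maximum degree does not depend on $\ell$. Each word has degree $4s-1+qh+p=d$.

The *successors* of $u=(i;a_1,\dots,a_q)$ are the $s$ words $(i+1;a_2,\dots,a_q,a')$. The neighborhoods of $u$ and a successor share $2s$ words and $(q-1)h$ helpers, so the edge between them is critical.

Any $w\notin N_G[u]$ is adjacent to at most two successors of $u$. If $w$ is a word, it must contain the successor's head, and different successors have different heads. If $w$ is a helper, it must lie in $P(i+q+1,a')$ or $P'(i+1,a')$, which determines $a'$.

*Propagation.* Let $e$ be any missing edge at a word, and let $u$ be a touched word. By Lemma 2, each untouched successor of $u$ is adjacent in $G$ to at least $\kappa x_u$ new neighbors of $u$. There are at most $2x_u$ such adjacencies in total. Thus at least $s-2/\kappa>0$ successors of $u$ are touched.

Consequently, every layer has a touched word. Following successors for $q$ steps shows that every layer has at least $(s-2/\kappa)^q$ touched words. The number of vertices per layer is $s^q+s(h+p)\le s^q+s^3$, so the touched fraction tends to $1$ as $d$ grows. Isolated vertices affect no step of the argument. □

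### D. Inapproximability

We now make the start of a cascade depend on an NP-hard problem. Fix positive integers $a,b$ with $b>2a$. Let $Z$ be a set of *items*, let $z_0\in Z$, and let $\mathcal J$ be a family of subsets of $Z$. A set $S\subseteq Z$ is **balanced** if $z_0\in S$ and $|S\cap J|\ge\frac ab|S|$ for all $J\in\mathcal J$.

**Lemma 4.** *Deciding whether a balanced set exists is NP-hard, even if $\mathcal J$ covers $Z$ and has two disjoint members.*

*Proof.* We reduce from set cover [14] with budget $k\ge1$ and at least $k$ sets. Let $Z$ consist of disjoint groups $Z_1,\dots,Z_b$. The items of $Z_3$ are the given sets, every other group has $k$ items, and $z_0\in Z_1$.

As $a\le b-2$, some union $J_0$ of $a$ groups includes $Z_1$ and excludes $Z_2$ and $Z_3$. The family $\mathcal J$ contains

1) every union of $a$ groups;
2) $(J_0\setminus\{z_0\})\cup\{z\}$, for each $z\in Z_2$;
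3) $(J_0\setminus\{z_0\})\cup\{z\in Z_3: z\text{ covers }y\}$, for each element $y$.

Let $z_0\in S$. The average of $|S\cap J|$ over the members of type 1 is $\frac ab|S|$. So these constraints hold exactly when $S$ meets all groups equally, and then $|S\cap J_0|=\frac ab|S|$.

Given this, type 2 says that $Z_2\subseteq S$, so $S$ has $k$ items in each group. Type 3 says that $S\cap Z_3$ is a cover. Thus a balanced set exists exactly when a cover with $k$ sets exists. The members of type 1 cover $Z$, and two of them are disjoint. □

**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$ and $\delta\in(0,1)$. It is NP-hard to distinguish $\mathrm{cost}(G,e)\le n^\delta$ from $\mathrm{cost}(G,e)\ge n^{2-\delta}$.*

*Proof.* Write $\epsilon/2=a/b$ and take an instance from Lemma 4. Fix an integer $C>\max(5,1/\delta)$. Let $s$ be the larger of $|Z|+|\mathcal J|$ and a sufficiently large constant.

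*The expander.* For primes $p,r\equiv1\pmod 4$ with $r>p$, the construction of [15] gives, in time polynomial in $r$, a bipartite $(p+1)$-regular graph on $N=r(r^2-1)$ vertices. Its second largest eigenvalue is at most $2\sqrt p$, and its girth is at least $2\log_p r$. (In the non-bipartite case of [15], take the bipartite double cover.)

Choose $p\in[2bs^2,4bs^2]$ and $r\in[p^C,2p^C]$. Delete fewer than $b$ perfect matchings to obtain a $D$-regular graph $H$ for which $b-2a$ divides $D-1$. Each deletion raises the second eigenvalue by at most $1$.

Then $H$ has girth at least $6$ and is a λ-expander with $\lambda+3/D\le\epsilon^2/8$. Also $D\ge bs^2$ and $D^C\le N\le D^{O(C)}$. Put $d=b(D-1)/(b-2a)$ and $c=\epsilon d$. The pair $(c,d)$ is critical, and $d=D+c-1$.

Let $U$ be the vertex set of $H$. We can greedily choose up to $D^2$ edges at pairwise distance at least $3$, since each choice excludes at most $2D^3$ edges. Deleting the chosen edges gives $H_0$. Their endpoints are called *ports*.

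*The graph.* The graph $G$ consists of $H_0$, a set $K$ of $c-2$ universal vertices, and a set $Y$ with three parts:

- a target $t$;
- the items of $Z$;
- $D$ *checkers*, each labeled by a member of $\mathcal J$. Every member is used once, and the remaining checkers are split as evenly as possible between two disjoint members.

A checker labeled $J$ is adjacent to $t$, to the items of $J$, and to $D-1-|J|\ge1$ ports of its own. We create just enough ports. If one is left over, we attach it to $z_0$. The missing edge is $e=(t,z_0)$.

The target, the checkers, and the vertices of $U$ have degree $d$. An item is adjacent to at most $s+D/2$ checkers, so its degree is less than $d$. Every edge $(u,v)$ outside $K$ has $d_G[u,v]\ge c$, and is therefore similar.

No two ports are adjacent in $H_0$ or have a common neighbor there. Hence the edges of $H_0$ and the checker–port edges are critical. The target–checker edges are critical too. The same fact and the girth give condition (b) of Lemma 3. Condition (c) holds through the checkers. Condition (d) holds because $d$ and $M$ are $O(D)$.

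Suppose $t$ gains exactly a set $S\subseteq Z$ of $x$ new neighbors, and a checker labeled $J$ is untouched. Their edge stays similar if and only if
$$|S\cap J|\ge\epsilon\big(\sqrt{d(d+x)}-d\big). \tag{6}$$
The right side lies between $ax/b-x^2/(8d)$ and $ax/b$, and $x^2/(8d)<1/b$. The left side is an integer, so (6) is equivalent to $|S\cap J|\ge\frac ab|S|$.

*Balanced set ⇒ small cost.* Connect $t$ to a balanced set $S$. The target–checker edges stay similar by (6). Every other edge of $G$ outside $K$ still has end degrees at most $d$, so it stays similar. The similarity of a universal vertex and a vertex $v$ is $\sqrt{d_{G'}[v]/n}$, which has not decreased. Hence $\mathrm{cost}(G,e)\le s\le n^\delta$.

*No balanced set ⇒ large cost.* Let $G'$ be safe and contain $e$. Suppose it touches no vertex of $U$.

If a checker were touched, Lemma 2 would give it a new common neighbor with one of its ports. The port is untouched, so this would require a new edge from the checker to $U$. Thus all checkers are untouched. The new neighbors of $t$ then lie in $Z$, and by (6) they form a balanced set. This is a contradiction.

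So $G'$ touches $U$. By Lemma 3, it has at least $\epsilon^4N^2/(128M)$ new edges. Since $n\le2N$ and $M=O(n^{1/C})$, this is at least $n^{2-\delta}$. □

## IV. Algorithmic Results

Section IV-A explains the common idea, and Sections IV-B to IV-D give three repairs. The proofs are in the Appendix.

### A. Overview

Theorems 1 and 2 rule out repairs that always stay near the new edge. Our methods therefore supply common neighbors to all similar edges at once. The difficulty is that a vertex serving as a common neighbor gains degree, and its own edges must survive. Each method handles this differently.

### B. Repair in Sparse Graphs

Choose $\xi$ slightly above $\epsilon$, a small $\theta>0$, and $\rho=\xi^2/(1-\xi+\xi^2)$. After inserting $e$, proceed as follows.

1) Let $B$ be the $\lceil\rho n\rceil$ vertices of highest degree in $G$. Make $B$ a clique.
2) Insert each pair between $B$ and $V\setminus B$ independently with probability $\xi$.
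3) Make every vertex with $d_G[v]\ge\theta n$ universal.

**Theorem 4.** *For all $\epsilon\in(0,1)$ and $\eta>0$ there is $\gamma>0$ with the following property. If $n$ is large and $G$ has at most $\gamma n^2$ edges, then $\mathrm{cost}(G,e)\le(\beta(\epsilon)+\eta)n^2$ for every missing edge $e$. Moreover, $\beta(\epsilon)<\frac32\alpha(\epsilon)$.*

### C. Repair with Free Vertices

A vertex $w$ is **free** for the missing edge $(a,b)$ if $N^\epsilon_G[w]=\{w\}$ and $w\notin N_G[a]\cup N_G[b]$. Such a vertex has no similar edge to lose.

**Theorem 5.** *Let $r=\lceil1/(1-\epsilon^2)\rceil$. If $r$ vertices are free for $e$, then inserting $e$ and making these vertices universal is safe. Hence $\mathrm{cost}(G,e)\le rn$.*

**Example 2.** Let $\epsilon=0.6$, so that $r=2$. Theorem 1 gives graphs in which every missing edge costs more than $0.19n^2$. After two isolated vertices are added, each of these edges costs at most $2(n+2)$. By Theorem 2, no number of isolated vertices guarantees a sublinear cost.

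### D. Repair with Bounded Degree

Let all degrees be at most $\Delta$, where $\Delta\ge2$. There may be no free vertex, so the work must be spread over the whole graph. We first find small sets whose overlap pattern is strictly better than that of the neighborhoods. We then turn these sets into edges.

**Blocks.** Put $L=\Delta^2$. We form a multiset of **blocks** as follows.

- For each unordered pair $w\ne w'$ whose neighborhoods intersect, take the block $N_G[w]\cup N_G[w']$. It is *generated* by both $w$ and $w'$.
- Each $w$ now generates at most $(\Delta-1)^2$ blocks. Add copies of $N_G[w]$, generated by $w$ alone, until $w$ generates exactly $L$ blocks.

Let $a_v$ count the blocks that contain $v$, and let $a_{uv}$ count those that contain both $u$ and $v$. Two vertices are *twins* if their neighborhoods are equal.

**Lemma 5.** *Every $v$ has $L\le a_v\le L\,d_G[v]$. If $u$ and $v$ are not twins, then*
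$$\frac{a_{uv}}{\sqrt{a_ua_v}}\ge\Big(1+\frac1{4L}\Big)\sigma_G(u,v).$$

**Joins.** Two blocks are *compatible* if they are disjoint and the current graph has no edge between them. To *join* them is to insert all edges between them. The *load* of a block is the total size of the blocks joined to it. A block is *light* if its load is below $W=24\Delta^3$.

Algorithm 1 makes all loads nearly equal to $W$. It handles a whole set $F$ of missing edges, with at most $\Delta$ of them at each vertex.

**Algorithm 1: Block Repair**

**Input:** graph $G$, missing edges $F$. **Output:** graph $G'$.

1. For each $(a,b)\in F$, insert all edges between the twin classes of $a$ and $b$ in $G$.
2. Form the blocks of the original graph $G$.
3. While two light blocks are compatible, join them.
4. Mark all blocks that are not light as available.
5. While a light block exists, join it to a compatible available block, and make the latter unavailable.
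6. Return the current graph.

**Lemma 6.** *If $n\ge2600\Delta^{11}$, then Line 5 always finds a block. The output satisfies $d_{G'}[v]\le a_v(W+6\Delta)\le26\Delta^5d_G[v]$ and $d_{G'}[u,v]\ge a_{uv}W$ for all $u,v$.*

The gain in Lemma 5 pays for both the uneven loads and the edges of $F$.

**Theorem 6.** *Let $G$ have maximum degree at most $\Delta\ge2$. Let $F$ be a set of missing edges with at most $\Delta$ at each vertex. In polynomial time we can find a supergraph $G'$ that contains $F$ and satisfies*
$$\sigma_{G'}(u,v)\ge\sigma_G(u,v)\qquad\text{for all }u,v\in V.$$
*It has at most $13\Delta^6n$ new edges if $n\ge2600\Delta^{11}$, and at most $1300\Delta^{11}n$ otherwise.*

## V. Conclusion

The side effect of an insertion is cheap to repair at one vertex, but can be very expensive to repair at all vertices. For each fixed $\epsilon\in(0,1)$, the worst-case cost is $\Theta(n^2)$ even on graphs with $O(n)$ edges. It is $\Theta(n)$ under a large enough constant degree bound, or when $\lceil1/(1-\epsilon^2)\rceil$ free vertices exist. For rational $\epsilon$, it is NP-hard to tell a small repair from a nearly quadratic one. The exact constant between $\alpha(\epsilon)$ and $\beta(\epsilon)$ remains open, as does the best dependence on $\Delta$ in Theorem 6.

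## Appendix

**Proof of Theorem 4.** Choose $\xi\in(\epsilon,1)$ with $\beta(\xi)\le\beta(\epsilon)+\eta/2$. Let $O$ be the graph of the pairs selected in Steps 1 and 2. Note that $\rho+\xi(1-\rho)=\rho/\xi$. By Hoeffding's inequality and a union bound, with high probability all degrees and neighborhood intersections in $O$ take the following values, up to $o(n)$.

| Pair | Degrees | Intersection |
|---|---|---|
| both in $B$ | $\rho n/\xi$ and $\rho n/\xi$ | $(\rho+\xi^2(1-\rho))n$ |
| one in $B$ | $\rho n/\xi$ and $\xi\rho n$ | $\xi\rho n$ |
| neither in $B$ | $\xi\rho n$ and $\xi\rho n$ | $\xi^2\rho n$ |

Thus every pair has similarity at least $\xi-o(1)$ in $O$. The number of edges of $O$ is $(\rho^2/2+\xi\rho(1-\rho)+o(1))n^2=(\beta(\xi)+o(1))n^2$.

Take $\theta<\min(\rho,\eta/4)$ with $\xi/(1+3\theta/(\xi\rho))>\epsilon$, and let $\gamma=\epsilon^2\theta^2/3$. For large $n$, at most $\theta n$ vertices have $d_G[v]\ge\epsilon^2\theta n$, and all of them lie in $B$. Let $A$ be the set made universal in Step 3, so $|A|\le\theta n$. Consider a similar edge $(u,v)$ of $G$.

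1) If $u,v\notin A$, their degrees in $G'$ exceed those in $O$ by at most $3\theta n$. Their intersection is no smaller than in $O$. By the choice of $\theta$, $\sigma_{G'}(u,v)\ge\epsilon$.
2) If $u\in A$, then $v\in B$ by Lemma 1. So $\sigma_{G'}(u,v)^2=d_{G'}[v]/n\ge\rho/\xi-o(1)\ge\xi-o(1)>\epsilon^2$.

Hence $G'$ is safe, and it has at most $(\beta(\xi)+\theta+o(1))n^2$ new edges. Finally, $\beta<\frac32\alpha$ follows from
$$3(1-\epsilon+\epsilon^2)^2-(2-\epsilon)(1+\epsilon^4)=\big(1-\tfrac52\epsilon+\epsilon^2\big)^2+\epsilon^2\big(\tfrac34-\epsilon+\epsilon^3\big)>0.\quad\square$$

**Proof of Theorem 5.** Let $e=(a,b)$, and let $(u,v)$ be a similar edge of $G$. Neither end is free. Write $c=d_G[u,v]$, $d_u=d_G[u]$, and $d_v=d_G[v]$.

Suppose first that $u,v\notin\{a,b\}$. Making a free vertex universal either changes none of these three numbers, or raises $c$ by $1$ and each degree by at most $1$. Neither $c/d_u$ nor $c/d_v$ decreases, so the edge stays similar.

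Otherwise, we may assume $u=a$, and then $v\ne b$. In $G'$, the intersection has size at least $c+r$, the degree of $u$ is $d_u+r+1$, and the degree of $v$ is at most $d_v+r$.

From $(d_u-c)(d_v-c)\ge0$ and $\epsilon^2d_ud_v\le c^2$, we get $\epsilon^2(d_u+d_v)\le(1+\epsilon^2)c$. Lemma 1 gives $\epsilon^2d_v\le c$. Therefore
$$\epsilon^2(d_u+r+1)(d_v+r)\le c^2+c\big(r(1+\epsilon^2)+1\big)+\epsilon^2r(r+1)\le(c+r)^2,$$
where the last step uses $r(1-\epsilon^2)\ge1$. At most $1+r(n-1)\le rn$ edges are new. □

**Proof of Lemma 5.** A block contains $v$ exactly when one of its generators lies in $N_G[v]$. Any two vertices of $N_G[v]$ jointly generate exactly one block, since both of their neighborhoods contain $v$. So the number of blocks with a generator in a given $j$-element subset of $N_G[v]$ is
$$\psi(j)=Lj-\binom j2=\frac{j(2L+1-j)}2.$$
Thus $a_v=\psi(d_G[v])\le L\,d_G[v]$ and $a_{uv}\ge\psi(d_G[u,v])$. The $L$ blocks generated by $v$ contain $v$, so $a_v\ge L$.

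Let $\bar d=(d_G[u]+d_G[v])/2$. If $u$ and $v$ are not twins, then $\bar d-d_G[u,v]\ge1/2$. By the AM–GM inequality,
$$\frac{a_{uv}}{\sqrt{a_ua_v}}\ge\sigma_G(u,v)\,\frac{2L+1-d_G[u,v]}{2L+1-\bar d}\ge\sigma_G(u,v)\Big(1+\frac1{4L}\Big).\quad\square$$

**Proof of Lemma 6.** A twin class has at most $\Delta$ vertices, so Line 1 adds at most $\Delta^3$ edges at each vertex. A block has at most $2\Delta$ vertices, and it is joined at most once after it stops being light. All loads therefore stay below $W+4\Delta$. Since $a_v\ge\Delta^2$, the degree of $v$ never exceeds
$$2\Delta^3+a_v(W+4\Delta)\le a_v(W+6\Delta)\le26\Delta^5d_G[v].$$

Each vertex lies in at most $\Delta^3$ blocks. So at any time a block is incompatible with at most $T=2\Delta\cdot26\Delta^6\cdot\Delta^3=52\Delta^{10}$ blocks, including itself.

After Line 3 the light blocks are pairwise incompatible, so there are at most $T$ of them. Line 5 then makes at most $TW$ joins. At each of its steps, at most $T(W+2)<1300\Delta^{13}$ blocks are unavailable or incompatible. There are at least $nL/2\ge1300\Delta^{13}$ blocks, so a suitable one exists.

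At the end, every load is at least $W$. Joins insert only absent edges, so the blocks joined to the blocks containing $u$ are pairwise disjoint. Each block containing both $u$ and $v$ thus supplies at least $W$ common neighbors of its own. □

**Proof of Theorem 6.** If $n<2600\Delta^{11}$, return the complete graph. Otherwise run Algorithm 1, which has at most $nL$ blocks and takes polynomial time. By Lemma 6, the output has at most $13\Delta^6n$ edges.

Every block is a union of twin classes, and Line 1 treats twins alike. So twins remain twins and keep similarity $1$. For any other pair, Lemmas 5 and 6 give
$$\sigma_{G'}(u,v)\ge\frac{W}{W+6\Delta}\cdot\frac{a_{uv}}{\sqrt{a_ua_v}}\ge\sigma_G(u,v),$$
because $6\Delta/W=1/(4L)$. □
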